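# THE SATURATION OF NEURAL NET APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nets with one hidden layer of $T$ unit step nodes cannot approximate a nonconstant absolutely continuous function at a rate better than $1/T$. We show what this limiting rate requires of such a function on a bounded convex domain of dimension $d\ge2$. If nets with a bounded sum of absolute coefficients achieve it in $L_2$, even along a subsequence, then the function is a mixture of indicators of half-spaces along countably many curves in the parameter space. The squared error is asymptotically at least $E^3/(12T^2)$, where $E$ is the least value of an explicit line integral over such mixtures. A matching upper bound is given for finitely many curves. Together the bounds identify, up to closure in variation, the absolutely continuous functions that attain the rate with a given constant and coefficient bound. They give the exact asymptotic error for finitely many curves whose hyperplanes are distinct and pivot inside the domain. For uniform approximation of continuous functions, the necessary condition holds with no restriction on the coefficients.

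## INTRODUCTION

Barron [1] introduced the variation of a function with respect to half-spaces and showed that finite variation gives uniform error $o(T^{-1/2})$ with $T$ step nodes. The best rate for the class as a whole is now known to be $T^{-1/2-1/(2d)}$, by work of Makovoz [2], Siegel and Xu [3], and Ma, Siegel and Xu [4]. Individual functions can do better. Sufficiently smooth ones reach $1/T$, up to a logarithm [5], and restriction to lines shows that no amount of smoothness gives more. Thus $1/T$ is the order of saturation, and it remains to say which functions reach it.

In one dimension, where the variation of [1] is the classical one, the answer is known. By Kahane's theorem, a continuous function has uniform error $O(1/T)$ exactly when its variation is finite (see [6]). For regular $f$ the squared $L_2$ error is asymptotic to $(\int|f'|^{2/3})^3/(12T^2)$; see Burchard and Hale [7]. In several dimensions little is known about what a rate of approximation implies for the function (see the survey [8]). We know of no earlier description of the functions that reach $1/T$.

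In this paper it is shown that, for absolutely continuous functions and bounded coefficient sums, the rate $1/T$ always has a one-dimensional cause. Half-spaces form a $d$-dimensional family, but the function must be a mixture along curves in this family. The lower bound applies to each function separately and has the sharp constant. One consequence is that a generic function of finite spectral norm, the other class treated in [1], misses the uniform rate $1/T$ along every subsequence.

The difficulty is that the mixing measure is far from unique on a bounded domain, and nodes of different orientations may cancel. Fourier analysis is used to show that different orientations nevertheless contribute separately to the error. This forces the mixture to use only countably many orientations at almost every point, and geometric measure theory then produces the curves.

## STATEMENT OF THE BOUNDS

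Let $B$ be a nonempty bounded open convex set in $R^d$, $d\ge2$. Norms are taken on $B$ with Lebesgue measure. A function is called *absolutely continuous* if it belongs to $W^{1,1}(B)$. For $u=(\theta,\beta)$ with $\theta$ a unit vector, let $S_u=\{x:\theta\cdot x>\beta\}$, with boundary $H_u$. A $T$ term net is

$$f_T=c_0+\sum_{k=1}^T c_k1_{S_{u_k}},$$

and its *weight* is $\sum_{k\ge1}|c_k|$. Let $e_T(f,V)$ be the infimum of $\|f-f_T\|_2$ over nets of weight at most $V$.

For a finite signed measure $\mu$, with total variation $\|\mu\|$, put $F\mu=\int1_{S_u}d\mu(u)$. Parameters outside a compact set $U=\{|\beta|\le L\}$ contribute only constants on $B$. We say that $f_n\to f$ *in variation* if $f_n-f=F\sigma_n+\text{constant}$ with $\|\sigma_n\|\to0$. Apart from constants and null sets, this is convergence in the variation of [1].

A *sweep* is a representation

$$f(x)=c+\sum_j\int_0^1\rho_j(s)\,1_{S_{u_j(s)}}(x)\,ds\qquad\text{a.e. in }B,\tag{1}$$

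with countably many $C^1$ paths $u_j=(\theta_j,\beta_j)$ having nonzero derivative, and with finite *mass* $\sum_j\int|\rho_j|$. It is *finite* if there are finitely many paths. It is *simple* if, outside a null set of parameters, distinct pairs $(j,s)$ with $\rho_j(s)\ne0$ give distinct hyperplanes.

The normal speed of the moving hyperplane, and the rate at which it passes over volume, are

$$v_j(x,s)=|\theta_j'(s)\cdot x-\beta_j'(s)|,\qquad w_j(s)=\int_{H_{u_j(s)}\cap B}v_j(x,s),$$

where integrals over hyperplanes use surface measure. The *cost* of the sweep is

$$E=\sum_j\int_0^1|\rho_j(s)|^{2/3}w_j(s)^{1/3}ds.\tag{2}$$

It does not depend on how the paths are parameterized. For each path and each measurable $\psi\ge0$, the area formula gives

$$\int_B\ \sum_{s:\,x\in H_{u(s)}}\psi(x,s)\,dx=\int_0^1\int_{H_{u(s)}\cap B}\psi\,v\ ds.\tag{3}$$

Since $v>0$ almost everywhere on each hyperplane, every sweep is absolutely continuous, with

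$$\nabla f(x)=\sum_{(j,s):\,x\in H_{u_j(s)}}\rho_j(s)\theta_j(s)/v_j(x,s).\tag{4}$$

We begin with the upper bound. It uses sampling, as in [1], stratified as in [2]. An end correction in each stratum halves the variance.

**Theorem 1 (Upper bound for sweeps).** If $f$ has a finite sweep of cost $E$ and mass less than $V$, then

$$\limsup_{T\to\infty}T^2e_T(f,V)^2\le E^3/12.\tag{5}$$

*Proof.* Consider first one path with constant density $m$. Let $N(x)$ be the number of $s$ with $x\in H_{u(s)}$. By (3), $\int_BN=W$, where $W=\int w$.

Fix an integer $M$ and cut $[0,1]$ into $n$ equal blocks. For each block $[s_0,s_0+1/n]$ draw an independent $\xi$, uniform on $[0,1]$. In units of $m/(nM)$, assign the coefficient $1$ to each parameter $s_0+(i+\xi)/(nM)$, $0\le i<M$. Assign $\xi-\frac12$ to the left end and $\frac12-\xi$ to the right end. This estimates the integral over the block without bias.

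Fix $x$ off the hyperplanes at the block ends. If $1_{S_{u(s)}}(x)$ is almost everywhere constant on a block, the error from that block is zero almost surely. If it switches once, at $s_0+z/(nM)$, the error in the same units is

$$\pm\left(\lceil z-\xi\rceil-(z-\xi)-\tfrac12\right),$$

which has variance $1/12$. In every case the error is at most $2|m|/n$. The number of blocks containing two or more parameters counted by $N(x)$ is at most $N(x)$, and it tends to zero when $N(x)<\infty$. By dominated convergence, the expected squared $L_2$ error is at most $(m^2W/12+o(1))/(nM)^2$. The net has $n(M+2)$ terms and weight at most $|m|(1+1/M)$.

For a general finite sweep, cut the paths into short arcs and replace the density by its average on each. Let $m_i$ and $W_i$ be the integrals of $\rho$ and $w$ over arc $i$. Averages converge in $L_1$, so for any $\eta>0$ we can arrange that the leftover density has mass at most $\eta$ and that $\sum_i|m_i|^{2/3}W_i^{1/3}\le E+\eta$. Allot $T$ terms in proportion to these summands; an arc whose summand is zero needs at most one term. Independent use of the construction above gives expected squared error at most

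$$(1+2/M)^2\big((E+\eta)^3/12+o(1)\big)/T^2.$$

On each path, cut the positive and the negative part of the leftover density into $\lceil\eta^{1/2}T\rceil$ consecutive pieces of equal mass. Draw one half-space from each piece. A piece contributes variance at $x$ only if one of its hyperplanes contains $x$. This step therefore adds $O(\eta/T^2)$ to the expected squared error, $O(\eta^{1/2}T)$ terms, and at most $\eta$ to the weight, with constants depending only on the sweep. Letting $\eta\to0$ and $M\to\infty$ proves (5). ∎

The main result is the converse. No representation or regularity of $f$ is assumed in it.

**Theorem 2 (Lower bound for each function).** Let $f\in L_2(B)$, and let $A$ and $V$ be finite. Suppose that along some sequence $T\to\infty$ there are nets $f_T$ of weight at most $V+o(1)$ with

$$T\|f-f_T\|_2\le A+o(1).\tag{6}$$

Then $f=g+h$, where the gradient of $h$ is a measure singular to Lebesgue measure, and $g$ has a simple sweep of mass at most $V$ whose cost satisfies

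$$E^3/12\le A^2.\tag{7}$$

If $f$ is absolutely continuous, one can take $g=f$. The same conclusions hold if $f$ is replaced in (6) by $f+F\sigma_T$, where $\|\sigma_T\|\to0$.

The part $h$ is needed in general, as the Cantor function of one coordinate shows. Before the proof we record two consequences.

**Corollary 1 (Closure of the saturation class).** Let $V>0$ and $A\ge0$. An absolutely continuous $f$ is a limit in variation of functions $g$ satisfying $\limsup_T Te_T(g,V)\le A$ if and only if it has a sweep of mass at most $V$ and cost at most $(12A^2)^{1/3}$. The same holds with $\liminf$ in place of $\limsup$.

Necessity follows from the last sentence of Theorem 2 by a diagonal choice of nets. For sufficiency, keep the first $n$ paths, multiply the densities by $1-1/n$, and apply Theorem 1.

**Corollary 2 (Uniform approximation).** Let $f$ be continuous. Suppose that nets with arbitrary coefficients satisfy $\liminf_T T\|f-f_T\|_\infty=A_\infty<\infty$. Then the conclusions of Theorem 2 hold with $V=2A_\infty$ and $A=|B|^{1/2}A_\infty$.

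To see this, merge terms with the same hyperplane and absorb into $c_0$ those whose hyperplane misses $B$. This changes $f_T$ only on a null set. At a point of $B$ on exactly one remaining hyperplane, $f_T$ jumps by $|c_k|$ and $f$ does not jump. Hence $|c_k|\le2\|f-f_T\|_\infty$, and Theorem 2 applies.

The proof of Theorem 2 rests on three lemmas. The first says that selecting the nodes with given orientations is, up to a smoother remainder, a Fourier multiplier applied to the net. Fix $\varphi\in C_c^\infty(B)$ with $0\le\varphi\le1$. For a real even Lipschitz function $\chi$ on the unit sphere, let $P_\chi$ be the multiplier with symbol $\chi(\omega/|\omega|)$. We write $\chi\tau$ for the measure $\chi(\theta)d\tau(\theta,\beta)$.

**Lemma 1.** For finite signed measures $\tau$ on $U$, define

$$R_\chi\tau=P_\chi(\varphi F\tau)-\varphi F(\chi\tau).$$

Then $R_\chi$ maps bounded sets of measures to precompact subsets of the Sobolev space $H^1(R^d)$. If $\tau_n\to0$ weakly with bounded norms, then $R_\chi\tau_n\to0$ in $H^1$.

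*Proof.* Let $k_u=R_\chi\delta_u$, and let $\omega_\perp$ be the component of $\omega$ orthogonal to $\theta$. Derivatives of $\varphi1_{S_u}$ of any fixed order in directions parallel to $H_u$ have uniformly bounded $L_1$ norm, and their gradients are uniformly bounded measures. Hence, for every $n$,

$$|\widehat{\varphi1_{S_u}}(\omega)|\le C_n(1+|\omega|)^{-1}(1+|\omega_\perp|)^{-n}.$$

Since $\chi$ is even and Lipschitz,

$$|\chi(\omega/|\omega|)-\chi(\theta)|\le C|\omega_\perp|/|\omega|\le C(1+|\omega_\perp|)/(1+|\omega|).$$

Thus $|\hat k_u(\omega)|\le C_n(1+|\omega|)^{-2}(1+|\omega_\perp|)^{1-n}$, so the $k_u$ are bounded in $H^{5/4}$. The map $u\mapsto k_u$ is continuous into $L_2$, and therefore into $H^1$ by interpolation. As $U$ is compact, this map is a uniform limit of finite sums $\sum_i\psi_i(u)k_{u_i}$ with continuous scalar $\psi_i$. Both claims now follow from $R_\chi\tau=\int k_u\,d\tau$. ∎

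The second lemma is a form of the classical one-dimensional bound. Put $c_*=(9/16)^{1/3}$. By the inequality of arithmetic and geometric means,

$$\frac{\lambda^2}{12z^2}+\kappa z\ge c_*(\kappa|\lambda|)^{2/3}\qquad(z>0,\ \kappa\ge0).\tag{8}$$

**Lemma 2.** On a compact interval $J$, let $G$ have bounded variation, let the total variation of $r_T$ tend to zero, and let $\kappa\ge0$ be continuous. For any step functions $g_T$, with jump sets $Z_T$,

$$\liminf_T\Big\{T^2\int_J(g_T-G-r_T)^2+\frac1T\sum_{z\in Z_T}\kappa(z)\Big\}\ge c_*\int_J(\kappa|G'|)^{2/3}.$$

*Proof.* Pass to a subsequence attaining the lower limit. Fix $M>0$ and put $J_t=[t,t+M/T]$. The quantity in braces is at least the integral, over those $t$ with $J_t\subset J$, of

$$\frac{T^3}{M}\int_{J_t}(g_T-G-r_T)^2+\frac1M\sum_{z\in Z_T\cap J_t}\kappa(z).\tag{9}$$

The function $t\mapsto T\operatorname{Var}(r_T;J_t)$ tends to zero in $L_1$, so it does so almost everywhere along a further subsequence. For almost every $t$, magnifying both axes by $T$ then turns $G+r_T$ on $J_t$ into a line of slope $G'(t)$ on $[0,M]$, up to a uniform $o(1)$.

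A step function with $N$ jumps has mean squared distance at least $G'(t)^2M^2/(12(N+1)^2)$ from such a line. By (8) with $z=(N+1)/M$, the lower limit of (9) is at least $c_*(\kappa(t)|G'(t)|)^{2/3}-\kappa(t)/M$. Apply Fatou's lemma and let $M\to\infty$. ∎

For the third lemma, write $x=(y,t)\in R^{d-1}\times R$. A nonvertical hyperplane is a graph

$$t=\pi_yp=b+a\cdot y,\qquad p=(a,b)\in R^d,$$

and we call $a=a(p)$ its slope. Given a finite signed measure $\mu$ on these $p$, and given $y$, split $\mu$ into the parts lying over the absolutely continuous and the singular parts of the image measure $\pi_y|\mu|$. Disintegrate the first part as $\int\mu_{y,t}\,dt$.

The *slice* $\mu_x=\mu_{y,t}$ is a finite measure on the hyperplanes through $x$, which we label by their slopes. Slicing commutes with restriction and with taking absolute values. For bounded Borel $\chi$,

$$\int\chi\,d\mu_{y,t}=\frac{\partial}{\partial t}(\chi\mu)\{p:\pi_yp<t\}\qquad\text{for almost every }t.\tag{10}$$

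Statements about almost every slice refer to almost every $y$, and then almost every $t$.

**Lemma 3.** If a finite positive measure $m$ on $R^d$ vanishes on every Lipschitz curve, then almost every slice of $m$ has no atoms.

Criteria of this kind are due to White [9] for flat chains and to Tasso [10] for measures. We include a proof of the form needed here, adapting the Besicovitch–Federer argument in [11, Chapters 15 and 18].

*Proof.* Use the maximum norm on slopes. Call $(p,y)$ *regular* if

$$\sup_{\epsilon>0}\epsilon^{-1}m\{q:|\pi_y(q-p)|<\epsilon\}<\infty.$$

For fixed $y$, the restriction of $m$ to the regular points is $\int m_{y,t}dt$. Define the cones

$$C(p,s,r)=\{q:\ |\pi_y(q-p)|<s|a(q-p)|,\ \ |a(q-p)|\le r\}.$$

We first show that almost every regular pair, with respect to $m$ times Lebesgue measure, has the following property. For each $\epsilon>0$ there is a $\delta>0$ such that

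$$m(C(p,s,r))\le\epsilon sr\qquad(0<r,s<\delta).\tag{11}$$

Fix $p$, an index $i\le d-1$, and all coordinates of $y$ except $y_i$. For dyadic $r$, restrict $m/r$ to the $q$ with $r/2<|a_i(q-p)|=|a(q-p)|\le r$. Let $\lambda_r$ be the image of this measure under the map sending $q$ to the value of $y_i$ at which $\pi_y(q-p)=0$. Put

$$D_{r,s}(y_i)=s^{-1}\lambda_r\big((y_i-s,y_i+s)\big).$$

The points counted here satisfy $|\pi_y(q-p)|<sr$. So $\sup_{r,s}D_{r,s}<\infty$ at regular pairs.

For each $y$ and almost every regular $p$, Lebesgue differentiation gives

$$\limsup_{s\to0}D_{r,s}\le2m_{y,\pi_yp}\{a:r/2\le|a-a(p)|\le r\}.\tag{12}$$

Indeed, it suffices to differentiate for the countably many finite unions of rational open balls of slopes, and to approximate the compact annulus from outside. The right side of (12) tends to zero with $r$, since the slice is finite.

Fix $\eta>0$. The values $y_i$ at which $D_{r,s}$ is bounded and $\lim_{r\to0}\limsup_{s\to0}D_{r,s}=0$ are covered, up to a null set, by countably many compact sets $Z$ of the following kind. On $Z$ we have $D_{r,s}\le\Lambda$ for all $r,s$, and $\limsup_sD_{r,s}\le\eta$ for all $r<\delta$, where $\Lambda$ and $\delta$ depend only on $Z$.

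For $r<\delta$, the density theorem bounds $\lambda_r|_Z$ by $\eta$ times Lebesgue measure. Also, if $z\in Z$, each component $I$ of $(z-s,z+s)\setminus Z$ has an endpoint in $Z$, so $\lambda_r(I)\le\Lambda|I|$. At each density point $z$ of $Z$ we conclude that

$$\limsup_{s\to0}\ \sup_{r<\delta}D_{r,s}(z)\le2\eta.$$

All these conditions on $D_{r,s}$ are Borel in $(p,y)$. Fubini's theorem and summation over $i$ and the dyadic radii give (11).

Now fix $y$ such that (11) holds at almost every regular $p$. Suppose that $m_{y,t}$ has an atom for a set of $t$ of positive measure. Then there are $\alpha,\delta>0$ and a compact set $X$ of regular points, with $m(X)>0$, such that:

- each point of $X$ is an atom of mass at least $\alpha$ in its slice;
- (11) holds throughout $X$ with $\epsilon=\alpha/17$ and this $\delta$;
- slopes in $X$ differ by less than $\delta/2$.

Fix $s<\delta$. Call $q\in X$ a *companion* of $p\in X$ if $|\pi_y(q-p)|<(s/8)|a(q-p)|$. Among points with no companion, the slope is a Lipschitz function of $\pi_yp$. These points lie on a Lipschitz curve and so form a null set.

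For any other $p\in X$, let $r$ be the supremum of $|a(q-p)|$ over its companions, and choose a companion $q$ with $|a(q-p)|>r/2$. Suppose that $q'\in X$ and $|\pi_y(q'-p)|<sr/8$. Then $|a(q'-p)|\le r$, by the definition of $r$. So the slope of $q'$ is within $2r$ of the slopes of both $p$ and $q$, and it is farther than $r/4$ from one of them. Its projection is within $sr/4$ of both projections. Hence $q'\in C(p,s,2r)\cup C(q,s,2r)$.

It follows that $\pi_y(m|_X)$ gives mass at most $4\epsilon sr$ to the open interval of length $sr/4$ centered at $\pi_yp$. Its average density there is at most $16\alpha/17$. As $s\to0$ along a sequence, these intervals shrink. But for almost every $p\in X$ the averages converge to the mass of $X$ in the slice, which is at least $\alpha$. This is a contradiction. ∎

*Proof of Theorem 2.* We treat the version with $\sigma_T$. Write $f_T$ as a constant plus $F\nu_T$, with all measures carried by $U$. Pass to a subsequence along which $\nu_T\to\mu_0$ weakly. Then $\|\mu_0\|\le V$. Since $u\mapsto1_{S_u}$ is continuous into $L_2(B)$, we have $F\nu_T\to F\mu_0$ in $L_2$, and $f$ is a constant plus $F\mu_0$. The error is therefore

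$$\Delta_T=f_T-f-F\sigma_T=F(\nu_T-\sigma_T-\mu_0)+\gamma_T,$$

with constants $\gamma_T\to0$.

Choose the vertical direction so that $|\mu_0|$ gives no mass to vertical hyperplanes. Almost every direction will do. Complementary half-spaces have indicators summing to one almost everywhere, so $\mu_0$ can be replaced by a signed measure $\mu$ on the half-spaces $\{t>\pi_yp\}$, with $\|\mu\|\le V$. For even $\chi$, the functions $F(\chi\mu_0)$ and $F(\chi\mu)$ differ by a constant.

*Separating the orientations.* Let $\kappa(x,a)\ge0$ be continuous with compact support in $B\times R^{d-1}$, and suppose that

$$\int\kappa\big((y,\pi_yp),a(p)\big)\,dy\le K\qquad\text{for every }p.\tag{13}$$

Take $\varphi=1$ on a compact convex set $B'\subset B$ containing the $x$-support of $\kappa$. Translate the dyadic grid of slopes so that all cube boundaries are $|\mu|$-null. Consider the finitely many cubes $Q$ of one generation that meet the $a$-support of $\kappa$. Put $\kappa_Q(x)=\min_{a\in\bar Q}\kappa(x,a)$, and choose Lipschitz functions $0\le\chi_Q\le1$ supported in the interiors of the cubes. Regard them as even functions of the normal $\theta$. By Plancherel's theorem,

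$$T^2\sum_Q\|P_{\chi_Q}(\varphi\Delta_T)\|_2^2\le A^2+o(1).\tag{14}$$

By Lemma 1, on $B'$ we have

$$P_{\chi_Q}(\varphi\Delta_T)=F(\chi_Q\nu_T)-F(\chi_Q\mu)-r_{T,Q}.$$

Here $r_{T,Q}$ is the sum of a constant, the function $F(\chi_Q\sigma_T)$, and a function tending to zero in $H^1$. Along a subsequence, its variation tends to zero on almost every vertical section of $B'$.

On each section, $F(\chi_Q\nu_T)$ is a step function whose jumps come from nodes with slope inside $Q$. Sum $\kappa_Q$ over these jumps, sum over $Q$, and integrate in $y$. By (13) the result is at most $TK$. Thus (10), (14), Lemma 2 and Fatou's lemma give

$$A^2+K\ge c_*\int_B\sum_Q\Big(\kappa_Q(x)\Big|\int\chi_Q\,d\mu_x\Big|\Big)^{2/3}dx.$$

Let $\chi_Q$ increase to the indicator of the interior of $Q$, and then refine the grid. Two more uses of Fatou's lemma yield

$$A^2+K\ge c_*\int_B\Phi(x)\,dx,\qquad\Phi(x)=\liminf\sum_Q\big(\kappa_Q(x)|\mu_x(Q)|\big)^{2/3}.\tag{15}$$

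*The slices are atomic.* Suppose the nonatomic part $\lambda$ of $|\mu_x|$ has $\int\kappa(x,a)d\lambda(a)=\alpha>0$. Fix $\eta>0$. At most $\|\mu_x\|/\eta$ cubes have $|\mu_x(Q)|>\eta$, and their total $\lambda$-measure tends to zero under refinement. Also $\sum_Q(|\mu_x|(Q)-|\mu_x(Q)|)\to0$. The other cubes therefore satisfy $\sum\kappa_Q|\mu_x(Q)|\ge\alpha-o(1)$, with each summand at most $\eta\max\kappa$. Hence $\Phi(x)\ge\alpha(\eta\max\kappa)^{-1/3}$ for every $\eta$, so $\Phi(x)=\infty$.

Applying (15) to countably many $\kappa$ shows that $\mu_x$ is purely atomic for almost every $x\in B$. By retaining only the cubes around any finite set of atoms, we also get

$$\Phi(x)\ge\sum_a\big(\kappa(x,a)|\mu_x(\{a\})|\big)^{2/3}.\tag{16}$$

*Finding the curves.* Choose a countable union of Lipschitz curves of maximal $|\mu|$-measure, and take the Lebesgue decomposition on it with respect to length. This writes $\mu=\mu_1+\mu_2+\mu_3$ as a sum of restrictions to disjoint sets, where:

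- $\mu_1$ has a density with respect to length on countably many embedded $C^1$ arcs, since such arcs cover a Lipschitz curve up to zero length;
- $\mu_2$ is carried by a set of zero length;
- $|\mu_3|$ vanishes on every Lipschitz curve.

Assigning each point to just one arc makes $F\mu_1$ a simple sweep of mass at most $V$.

Every projection of $|\mu_2|$ is singular. Almost every slice of $|\mu_3|$ over $B$ is purely atomic, and has no atoms by Lemma 3, so it is zero. Thus, for almost every $y$, the measure $\pi_y|\mu_2+\mu_3|$ is singular on the section $\{t:(y,t)\in B\}$. The measure obtained by integrating these sections in $y$ is then singular on $B$. It has the same null sets as the mixture, under $|\mu_2+\mu_3|$, of the surface measures of the hyperplanes, and that mixture dominates the gradient of $h=F(\mu_2+\mu_3)$.

This proves the decomposition. If $f$ is absolutely continuous, then so is $h$, by (4), and $h$ is constant.

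*The constant.* Write the arcs of $\mu_1$ as $p_j(s)$, with unit speed and densities $\rho_j$. The affine function $y\mapsto\pi_yp_j'(s)$ is not identically zero. By Fubini's theorem and change of variables, almost every slice has an atom of size $|\rho_j(s)|/|\pi_yp_j'(s)|$ for each solution of $\pi_yp_j(s)=t$ with $\rho_j(s)\ne0$. In these coordinates, $w_j(s)$ is the integral of $|\pi_yp_j'(s)|$ over the $y$ with $(y,\pi_yp_j(s))\in B$. So (15) and (16) give

$$A^2+K\ge c_*\sum_j\int|\rho_j(s)|^{2/3}\int\kappa^{2/3}\,|\pi_yp_j'(s)|^{1/3}\,dy\,ds.\tag{17}$$

Here $\kappa$ is regarded as a function on $\Omega=\{(y,p):(y,\pi_yp)\in B\}$, evaluated at $(y,p_j(s))$.

Choose continuous vector fields $\tau_n(p)$ converging $|\mu_1|$-almost everywhere to the tangents $p_j'$. Choose continuous $\zeta_n\ge0$, compactly supported in $\Omega$ and increasing to $1_\Omega$. The functions

$$\kappa_n(y,p)=\frac{K\zeta_n(y,p)|\pi_y\tau_n(p)|}{1/n+\int\zeta_n(y',p)|\pi_{y'}\tau_n(p)|\,dy'}$$

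satisfy (13). At almost every point of the carrier of $\mu_1$ they converge on $\Omega$ to $K|\pi_yp_j'|/w_j$. Fatou's lemma in (17) gives $A^2+K\ge c_*K^{2/3}E$ for every $K>0$. The supremum of $c_*K^{2/3}E-K$ is $4c_*^3E^3/27=E^3/12$, which proves (7). ∎

In general a function has many sweeps, and the lower bound refers to the cheapest. There is a natural class for which no minimization is needed. Call a sweep *pivoting* if $v_j(\cdot,s)$ has a zero in $H_{u_j(s)}\cap B$ for almost every $(j,s)$ with $\rho_j(s)\ne0$. This means that the hyperplane turns, at each instant, about an axis that meets $B$.

**Theorem 3 (Exact asymptotic error).** Let $f$ have a simple pivoting sweep of cost $E\le\infty$. Then $\liminf_TT^2e_T(f,V)^2\ge E^3/12$ for every finite $V$. If the sweep is finite and $V$ exceeds its mass, then

$$\lim_{T\to\infty}T^2e_T(f,V)^2=E^3/12.\tag{18}$$

*Proof.* By Theorems 1 and 2, it suffices to show that every other simple sweep of $f$ has the same density on the given paths, wherever the given density is nonzero. Choose a vertical direction for which neither sweep gives mass to vertical hyperplanes. Let $\mu$ be the difference of the two measures in the coordinates $p$. Then $F\mu$ is constant on $B$. Tangents of $C^1$ arcs agree almost everywhere on their intersections. It is therefore enough to show that at $|\mu|$-almost every $p_0$, with unit tangent $\tau$, the function $\ell(y)=\pi_y\tau$ has no zero with $(y,\pi_yp_0)\in B$.

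At $|\mu|$-almost every $p_0$, the measures $r^{-1}\mu(p_0+r\,\cdot)$ converge locally weakly, as $r\to0$, to a nonzero multiple of length on the line $R\tau$. Moreover $|\mu|\{|p-p_0|\le r\}\le Cr$ for all $r$. This is the tangent theorem for rectifiable measures [12, Theorem 2.83].

Suppose that at such a point $\ell(y_0)=0$ and $(y_0,\pi_{y_0}p_0)\in B$. Take a smooth $\zeta\ge0$, supported close to $y_0$ and positive at $y_0$. Take a nonzero odd $G\in C_c^\infty(R)$ that is nonnegative on the positive axis. Put

$$\psi(p)=\int\zeta(y)G'(\pi_yp)\,dy.$$

This vanishes unless $|b|\le C(1+|a|)$. Integration by parts gives

$$\psi(p)=-|a|^{-2}\int(a\cdot\nabla\zeta)(y)\,G(b+a\cdot y)\,dy.$$

The integrand is supported in a slab of width $O(1/|a|)$, so $|\psi(p)|\le C(1+|p|)^{-2}$.

Since $F\mu$ is constant, $\pi_y\mu$ vanishes on almost every section of $B$. Hence $r^{-1}\int\psi((p-p_0)/r)\,d\mu(p)=0$ for small $r$. The decay of $\psi$ and the growth bound on $|\mu|$ allow passage to the limit, giving $\int\psi(s\tau)ds=0$. On the other hand,

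$$\int_{-S}^S\psi(s\tau)\,ds=2\int\zeta(y)\frac{G(S\ell(y))}{\ell(y)}\,dy.$$

As $S\to\infty$, the kernel $G(Sz)/z$ is a positive multiple of an approximate identity. The affine function $\ell$ is nonconstant, so the image of $\zeta\,dy$ under it has a continuous density, which is positive at zero. The limit is therefore positive, a contradiction. ∎

For example, let $B$ be the unit disc and $0<r<1$. Let $f(x)=\arccos(r/|x|)$ for $|x|>r$, and $f(x)=0$ otherwise. This is the sweep by the tangent lines of the circle of radius $r$, with density $1/2$ per unit angle and $w=1-r^2$. For every $V>\pi$,

$$e_T(f,V)^2\sim\frac{\pi^3(1-r^2)}{6T^2}.$$

Finally we return to the spectral norm. Let $\Gamma$ be the Banach space of restrictions to $B$ of real functions with $\int(1+|\omega|)|\hat f(\omega)|d\omega<\infty$, under the quotient norm.

**Corollary 3 (Generic functions of finite spectral norm).** For every $f\in\Gamma$ outside a set of first category, every sequence of $T$ term nets, with arbitrary coefficients, satisfies $T\|f-f_T\|_\infty\to\infty$.

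*Proof.* Let $X_N$ consist of the $f\in\Gamma$ having a sweep with mass and cost at most $N$. By Corollary 2 it suffices to show that each $X_N$ is nowhere dense. Convergence in $\Gamma$ implies convergence in variation [1, Theorem 2], so $X_N$ is closed by Corollary 1. If it had an interior point, subtraction and scaling would place each bounded subset of $\Gamma$ in some $X_{N'}$.

Take pairwise nonparallel unit vectors $\theta_1,\dots,\theta_n$. The functions

$$f_\lambda(x)=\frac1{n\lambda}\sum_{j=1}^n\sin(\lambda\theta_j\cdot x)$$

are bounded in $\Gamma$ uniformly in $n$ and $\lambda\ge1$, as multiplication by a fixed cutoff shows. Let $\mu_\lambda$ be the measure of a sweep of $f_\lambda$ with mass and cost at most $N'$. Let $\sigma_\lambda$ be that of the evident sweep by $n$ families of parallel hyperplanes, which also has bounded mass. Choose even Lipschitz functions $0\le\chi_j\le1$ with disjoint supports and $\chi_j(\theta_j)=1$.

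The functions $F(\mu_\lambda-\sigma_\lambda)$ are bounded constants. By Lemma 1, the functions $F(\chi_j(\mu_\lambda-\sigma_\lambda))$ are precompact in $H^1(B')$, for a fixed ball $B'$ with closure in $B$. Along a sequence $\lambda\to\infty$ we thus have, in $L_2(B')$,

$$\theta_j\cdot\nabla F(\chi_j\mu_\lambda)=n^{-1}\cos(\lambda\theta_j\cdot x)+k_j(x)+o(1),$$

with $k_j$ independent of $\lambda$. Comparing the values at $x$ and $x+\pi\theta_j/\lambda$ gives

$$\liminf_\lambda\int_{B'}|\nabla F(\chi_j\mu_\lambda)|^{2/3}\ge cn^{-2/3},$$

where $c>0$ depends only on $B'$. By (3), (4) and Hölder's inequality, the sum of these integrals over $j$ is at most $C_B$ times the cost of the sweep $\mu_\lambda$. Hence $cn^{1/3}\le C_BN'$, which fails for large $n$. ∎

Thus, for an absolutely continuous function, the bounds of [1] can be improved to the limiting order $1/T$ only when its mixture of half-spaces can be carried by curves. In $L_2$ with bounded weight, the cost (2) gives the sharp constant, exactly in the setting of Theorem 3 and up to closure in variation in general. We have not determined the sharp constant for the uniform norm, treated $L_2$ approximation with unbounded weight, or decided which infinite sweeps of finite cost themselves attain the rate.
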